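# A Short Proof of Identifiability for Causal Additive Models with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Maeda and Shimizu (2021) gave three criteria, based on the independence of regression residuals, that classify pairs of observed variables in a causal additive model with unobserved variables. We derive all three from one elementary fact: a sum of nonlinear functions of distinct variables involves the noise of every ancestor of those variables. This fact has a short inductive proof that needs no derivatives, densities or moments. The criteria as printed are false, as a quadratic example shows. We therefore make the regularity of the model explicit and add a condition against linear cancellation, one form of which the original proof uses tacitly. Neither addition can be dropped. With them we prove every implication of the original result, for every directed acyclic graph and arbitrary regression sets.

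## 1 Introduction

Observational data rarely record every relevant variable, so a method of causal discovery should be able to tell which of its conclusions hidden variables may have spoiled. Methods based on conditional independence can allow for hidden variables, but they determine the graph only up to an equivalence class (Spirtes et al., 2000). When every variable is observed, restrictions on the structural equations give more. Examples are additive noise models (Hoyer et al., 2009; Peters et al., 2014) and causal additive models (Bühlmann et al., 2014). However, a single hidden mediator can destroy the additive noise form (Cai et al., 2019).

Maeda and Shimizu (2021), cited below as [MS], introduced causal additive models with unobserved variables (CAM-UV). Their main result consists of their Lemmas 1–3. It says that regression residuals reveal whether two variables are joined by certain unobserved paths and, if they are not, whether and in which direction an edge joins them. The proof starts from an auxiliary claim that a variable's own noise cannot be regressed away, which is argued informally for one regression term at a time. A separate argument then follows for each criterion. Ashman et al. (2023) adapt this scheme to a related model. Maeda and Shimizu (2024) and Pham et al. (2026) rely on the original arguments. We know of no different proof.

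The printed statement cannot be proved literally, because Example 1 below contradicts all three criteria. The cause is that a nonlinear regression function and a nonlinear causal function can differ by a linear function. Our statement therefore has two hypotheses that are not listed in [MS], Assumptions 1 and 3 below.

This paper makes three contributions.

- We determine exactly which noises an additive expression involves (Lemma A). One induction handles direct edges, unobserved paths of any length, and regression on any number of descendants.
- We read off the three criteria from this lemma, together with a stronger form of the sink criterion of [MS]. The faithfulness assumption on the variables themselves, [MS, Assumption 1], is not needed.
- We give counterexamples to the printed statement and show that the cancellation can be excluded through either the regression functions or the model.

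Several ingredients come from earlier work. The choice of independent residuals in Equation (8) is from [MS], as is the idea that a nonlinear function of a sum does not split into a sum. Mixed derivatives and the selection of a last variable are familiar tools for additive noise models (Hoyer et al., 2009; Peters et al., 2014). Our second-difference step is the classical treatment of the Jensen and Pexider equations (Aczél, 1966).

The whole proof is in Section A of the supplementary material.

## 2 Model definition

The variables $V=\{v_1,\dots,v_p\}$ are the vertices of a directed acyclic graph, numbered so that parents precede children. They are divided into an observed set $X$ and an unobserved set $Y$, and we write $x_i$ or $y_i$ for $v_i$ accordingly. Let $P_i$ and $Q_i$ be the observed and unobserved parents of $v_i$. The CAM-UV model is

$$
v_i=z_i+w_i+n_i,\qquad z_i=\sum_{x_k\in P_i}f^{(i)}_k(x_k),\qquad w_i=\sum_{y_k\in Q_i}f^{(i)}_k(y_k). \tag{1}
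$$

The noises $n_i$ are mutually independent. The causal functions $f_k^{(i)}$ are *nonlinear*, which always means not affine. We write $\mathrm{An}(S)$ for the set of ancestors of members of $S$, counting each variable as its own ancestor.

A *regression function* on a possibly empty set $M\subseteq X$ is a sum $G(M)=\sum_{x_m\in M}g_m(x_m)$ with nonlinear components $g_m$.

No regularity is specified in [MS], but Example 2 shows that some is required.

**Assumption 1 (regularity).** The support $I_k$ of each $n_k$ is an interval with more than one point. The causal functions and regression components are continuous on $\mathbb R$. If some $I_k$ is not all of $\mathbb R$, they are real analytic.

This allows continuous functions with Gaussian noise. It also allows the polynomial mechanisms with uniform noise that are simulated in [MS]. The last sentence of the assumption serves only to ensure the following property.

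> $(*)$ A linear combination of these functions that is affine on a translate of some $I_k$ is affine on $\mathbb R$.

By (1), any expression $H$ in the variables is a function of $(n_1,\dots,n_p)\in\prod_k I_k$. We say that $H$ *involves* $n_a$ if changing that coordinate alone can change the value of $H$. This makes precise the notion in [MS] of having a term in $n_a$ that has not cancelled.

## 3 Identifiability

Fix distinct observed variables $x_i$ and $x_j$. The following two kinds of path were introduced in [MS].

**Definition 1.** An *unobserved causal path* (UCP) between $x_i$ and $x_j$ is a directed path from one to the other whose penultimate vertex is unobserved.

**Definition 2.** An *unobserved backdoor path* (UBP) between $x_i$ and $x_j$ consists of directed paths from a third vertex $v$ to $x_i$ and to $x_j$ that meet only at $v$ and whose penultimate vertices are both unobserved. A penultimate vertex may be $v$ itself.

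Throughout, we consider residuals

$$
r_i=x_i-G_1(M),\qquad r_j=x_j-G_2(N),\qquad M\subseteq X\setminus\{x_i\},\quad N\subseteq X\setminus\{x_j\}.
$$

The next condition is the one stated in words in [MS, Assumption 2]. Example 3 discusses the formula that accompanies it there.

**Assumption 2 (residual faithfulness).** If $r_i$ and $r_j$ involve a common noise, they are dependent.

The last assumption excludes the cancellation.

**Assumption 3 (no linear cancellation).** At least one of the following holds.

- **(a)** Whenever an observed variable $x_l$ is regressed on a set containing a parent $x_m$, the difference $g_m-f_m^{(l)}$ is nonlinear or constant.
- **(b)** For no edge $v_k\to x_l$ is $f_k^{(l)}$ an affine function plus a linear combination of the functions $f_k^{(m)}$ on the other edges $v_k\to v_m$ with $v_m\in\mathrm{An}(x_l)$.

Form (a) places no restriction on the model. The proof in [MS] uses it tacitly: it writes $G_1=z_i+G_1^*$ and treats $G_1^*$ as if its components were again nonlinear. This form is automatic when all the functions are bounded.

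Form (b) places no restriction on the regression functions. It holds if the functions leaving each vertex are linearly independent modulo affine functions. It also holds, whatever the functions are, if no edge is bypassed by a longer directed path.

As in [MS], the quantifiers below range over the pairs $G_1(M),G_2(N)$ that satisfy the assumptions. The only pair whose existence we use is $(z_i,z_j)$, so the range may also be restricted to any class of functions containing these two. Lemmas 1–3 keep their original numbers and conclusions.

**Lemma 1.** *Under Assumptions 1–3, a UCP or UBP joins $x_i$ and $x_j$ exactly when*

$$
r_i\not\perp\!\!\!\perp r_j\quad\text{for all }G_1,G_2,M,N. \tag{2}
$$

**Lemma 2.** *Under Assumptions 1–3, no edge, UCP or UBP joins $x_i$ and $x_j$ exactly when*

$$
r_i\perp\!\!\!\perp r_j\quad\text{for some }G_1,G_2,M,N\text{ with }x_j\notin M,\ x_i\notin N. \tag{3}
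$$

**Lemma 3.** *Under Assumptions 1–3, $x_j$ is a parent of $x_i$ and no UCP or UBP joins them exactly when both of the following hold:*

$$
r_i\not\perp\!\!\!\perp r_j\quad\text{for all }G_1,G_2,M,N\text{ with }x_j\notin M, \tag{4}
$$

$$
r_i\perp\!\!\!\perp r_j\quad\text{for some }G_1,G_2,M,N\text{ with }x_i\notin N. \tag{5}
$$

**Example 1 (the printed lemmas are false).** Let

$$
v_1=n_1,\qquad x_2=v_1^2+n_2,\qquad x_3=v_1^2+x_2^2+n_3,\qquad x_4=v_1^2+n_4 .
$$

The nonlinear regression function $G_1=x_2^2+x_2$ leaves the residual

$$
x_3-G_1=n_3-n_2,
$$

which is independent of $(v_1,x_4)$. Take $N=\emptyset$.

- If $v_1$ is unobserved, (2) fails for $x_3$ and $x_4$ despite the UBP $x_3\leftarrow v_1\to x_4$. This contradicts [MS, Lemma 1]. Here $G_1^*=x_2$ is linear.
- If $v_1$ is observed, then for $(i,j)=(3,1)$ condition (3) holds and (4) fails, although $x_1\to x_3$ and nothing is hidden. This contradicts [MS, Lemmas 2 and 3].

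These pairs of residuals share no noise, so they satisfy Assumption 2 for every noise distribution. Section B gives a distribution with full support for which both assumptions of [MS] hold for all polynomial regression functions at once. Thus Assumption 3 cannot be omitted.

**Example 2 (regularity is needed).** Consider the UCP given by

$$
x_1=n_1,\qquad y_2=f(x_1)+n_2,\qquad x_3=h(y_2)+n_3 .
$$

In each of the following cases, $x_3-f(x_1)=h(n_2)+n_3$ is independent of $x_1$, so (2) fails. Unspecified noises are Gaussian.

- A function is discontinuous: $f(t)=\lfloor t\rfloor$ and $h(t)=t+\sin 2\pi t$.
- A support is disconnected: $n_1$ is integer-valued, $f(t)=t^2$, and $h$ is as above.
- The nonlinearity is never reached: $n_2$ is uniform on $[0,1]$, $f(t)=t^2$, and $h(t)=|t|$.

**Example 3 (the wording of Assumption 2).** A parenthetical formula in [MS] replaces involvement of $n_a$ by stochastic dependence on $n_a$. The two notions agree in polynomial models with all moments finite (Section B). In general the formula is a weaker condition on a pair of residuals, and it does not suffice. Take standard Gaussian noises, with distribution function $\Phi$, and let

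$$
x_1=n_1,\qquad x_2=2\pi\Phi(x_1)+n_2,\qquad x_3=\sin x_2+n_3 .
$$

Since $2\pi\Phi(x_1)$ is uniform over a period, $x_3$ is independent of the residual $x_2-2\pi\Phi(x_1)=n_2$. No noise is stochastically dependent on both, so the pair satisfies the formula. Admitting this pair would make (3) hold for the edge $x_2\to x_3$. We therefore use the condition as it is stated in words.

The final lemma does not require Assumption 3.

**Lemma 4.** *Under Assumptions 1 and 2, if $x_j\in M$ and $r_i\perp\!\!\!\perp r_j$, then $x_j$ is an ancestor of $x_i$.*

The hypothesis of [MS, Lemma 4] includes such an independence for every $x_j$ in a set $K\setminus\{x_i\}$. Its conclusion, that none of these variables is a descendant of $x_i$, follows by acyclicity.

## 4 Conclusions

The residual criteria for CAM-UV follow from knowing which noises a sum of nonlinear terms involves, and this is decided by the last relevant term in the causal order. Linear terms can cancel a parent, which is why the printed criteria fail. In a regular model, either form of Assumption 3 removes this obstruction and restores all three equivalences. Our results concern the population criteria and make no claim about the search algorithm of [MS].

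## References

J. Aczél. *Lectures on Functional Equations and Their Applications.* Academic Press, 1966.

M. Ashman, C. Ma, A. Hilmkil, J. Jennings, and C. Zhang. Causal reasoning in the presence of latent confounders via neural ADMG learning. *ICLR*, 2023. arXiv:2303.12703.

P. Bühlmann, J. Peters, and J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics*, 42, 2014.

R. Cai, J. Qiao, K. Zhang, Z. Zhang, and Z. Hao. Causal discovery with cascade nonlinear additive noise models. *IJCAI*, 2019. arXiv:1905.09442.

P. O. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems 21*, 2009.

[MS] T. N. Maeda and S. Shimizu. Discovery of causal additive models in the presence of unobserved variables. arXiv:2106.02234, 2021. Conference version: Causal additive models with unobserved variables, *UAI*, PMLR 161:97–106.

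T. N. Maeda and S. Shimizu. Use of prior knowledge to discover causal additive models with unobserved variables and its application to time series data. arXiv:2401.07231, 2024.

J. Peters, J. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15, 2014.

T. Pham, T. N. Maeda, and S. Shimizu. Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*, PMLR 300:1585–1593, 2026.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search.* MIT Press, second edition, 2000.

---

# Supplementary material

## A Proofs

We begin with the lemma on additive expressions. For smooth functions, the idea is the identity

$$
\partial_{n_a}\partial_{n_m}H=h_m''(v_m)\,\partial_{n_a}v_m,
$$

where $v_m$ is the last descendant of $v_a$ with a nonlinear term in $H$. The proof uses differences in place of derivatives.

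**Lemma A.** *Under Assumption 1, let $S\subseteq V$ and*

$$
H=\sum_{v_k\in S}h_k(v_k)+\sum_{k=1}^p c_kn_k+c_0, \tag{6}
$$

*where each $h_k$ is nonlinear and is a linear combination of causal functions and regression components. Then $H$ involves $n_a$ if and only if $v_a\in\mathrm{An}(S)$ or $c_a\ne0$.*

*Proof.* If $v_a\notin\mathrm{An}(S)$, the first sum does not involve $n_a$, and the claim is clear. Otherwise let $v_m$ be the last member of $S$ that has $v_a$ as an ancestor. We use induction on $m$, for all expressions (6) at once. No other member of $S$ descends from $v_m$. Hence, with $u=z_m+w_m$,

$$
H=h_m(u+n_m)+c_mn_m+B, \tag{7}
$$

where $u$ and $B$ do not involve $n_m$. Suppose that $H$ does not involve $n_a$. We show that $h_m$ is affine on a translate of $I_m$, which by $(*)$ contradicts its nonlinearity.

If $m=a$, this follows from (7) by fixing the other noises.

If $m>a$, then $v_a$ is an ancestor of a parent of $v_m$. Since $u$ has the form (6) over these parents, it involves $n_a$ by induction. Fix the noises other than $n_a$ and $n_m$ so that $u$ varies with $n_a$. By continuity, its values cover an interval $[u_0,u_0+\varepsilon]$ with $\varepsilon>0$.

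Let $0<\delta\le\varepsilon$ and $t,t+\delta\in I_m$. Subtracting (7) at $n_m=t$ from (7) at $n_m=t+\delta$ shows that $h_m(u+t+\delta)-h_m(u+t)$ does not vary with $n_a$. Comparing $u=u_0+\delta$ with $u=u_0$ gives

$$
h_m(s+2\delta)-2h_m(s+\delta)+h_m(s)=0,\qquad s=u_0+t .
$$

So $h_m$ is affine along every arithmetic progression in $u_0+I_m$ with step at most $\varepsilon$. Halving the step repeatedly and using continuity, we find that it is affine on $u_0+I_m$. ∎

We next apply this to a residual.

**Lemma B.** *Under Assumption 1, the residual $r_i=x_i-G_1(M)$ involves*

1. *$n_i$, and $n_k$ for every $x_k\in M\setminus\mathrm{An}(x_i)$;*
2. *if Assumption 3 also holds, $n_a$ for every $v_a\in\mathrm{An}\big((P_i\cup Q_i)\setminus M\big)$.*

*Proof.* Taking absent functions to be zero, we have

$$
r_i=n_i+\sum_{k\ne i}h_k(v_k),\qquad h_k=f_k^{(i)}-g_k .
$$

Under Assumption 3(a), each $h_k$ is nonlinear or constant. The expression then already has the form (6), with $c_i=1$ and with $S$ containing $M\setminus\mathrm{An}(x_i)$ and every parent outside $M$. Lemma A gives both claims.

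Without 3(a), we first remove the affine terms. Visit the ancestors $v_m\ne x_i$ of $x_i$ from last to first. If the current $h_m$ is affine, with slope $c_m$, substitute the structural equation of $v_m$ into $h_m(v_m)$ and collect terms. This removes $h_m$, adds $c_mn_m$ and a constant, and changes only the functions of the parents of $v_m$, which are still to be visited. We end in the form (6), with $c_i=1$ and with the terms of $M\setminus\mathrm{An}(x_i)$ untouched. Lemma A gives claim 1.

When a parent $v_k\notin M$ is visited, its function is $f_k^{(i)}+\sum_m c_mf_k^{(m)}$, where the sum runs over the ancestors already removed. Under 3(b) this function is nonlinear. Thus $v_k\in S$, and Lemma A gives claim 2. ∎

### A.1 Proof of Lemma 1

Put $A_i=\{x_i\}\cup\mathrm{An}(Q_i)$, and define $A_j$ likewise. We first check that a UCP or UBP exists exactly when $A_i\cap A_j\ne\emptyset$. The source vertex of such a path lies in both sets. Conversely, let $v$ be the last member of $A_i\cap A_j$. If $v$ is $x_i$ or $x_j$, it starts a UCP. Otherwise, take directed paths from $v$ to $x_i$ and $x_j$ with penultimate vertices in $Q_i$ and $Q_j$. They lie in $A_i$ and $A_j$, so they meet only at $v$ and form a UBP.

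If $v_a\in A_i\cap A_j$, every $r_i$ and every $r_j$ involves $n_a$ by Lemma B. Assumption 2 gives (2).

If $A_i\cap A_j=\emptyset$, then $w_i+n_i$ and $w_j+n_j$ are functions of disjoint sets of noises, so

$$
x_i-z_i\perp\!\!\!\perp x_j-z_j . \tag{8}
$$

The pair $(z_i,z_j)$, with $M=P_i$ and $N=P_j$, is permitted: its residuals share no noise, and its differences in 3(a) are zero. Hence (2) fails. ∎

### A.2 Proof of Lemmas 2 and 3

Each of (3) and (5) contradicts (2). By Lemma 1, both sides of both equivalences therefore exclude UCPs and UBPs. We may assume that there are none, so that (8) holds.

If $x_j\in P_i\setminus M$, both residuals involve $n_j$ by Lemma B, so they are dependent. The same holds with the roles of $i$ and $j$ exchanged. On the other hand, (8) gives independent residuals with $M=P_i$ and $N=P_j$. Consequently,

$$
(3)\iff x_j\notin P_i\text{ and }x_i\notin P_j,\qquad
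(4)\iff x_j\in P_i,\qquad
(5)\iff x_i\notin P_j .
$$

The first equivalence is Lemma 2. The other two give Lemma 3, since $x_j\in P_i$ implies $x_i\notin P_j$. ∎

### A.3 Proof of Lemma 4

If $x_j\in M\setminus\mathrm{An}(x_i)$, both residuals involve $n_j$ by claim 1 of Lemma B. They are then dependent by Assumption 2. ∎

## B Assumption 2 in polynomial models

This section verifies two statements made in the examples. It is not used in Section A. When the causal and regression functions are polynomials, all variables and residuals are polynomials in the noises.

**A noise distribution for Example 1.** Let each noise be symmetric, with

$$
\Pr(|n_k|>t)=1/\log(e+t)\qquad(t\ge0).
$$

We show that any two polynomials $H,H'$ that involve a common noise $n_a$ are dependent. The argument is the usual single-large-jump reasoning for heavy tails.

There is $\gamma>0$ such that, for large $t$, the event $|H|>t$ forces $\max_k|n_k|>t^\gamma$. Hence $\Pr(|H|>t)=O(1/\log t)$, and likewise for $H'$. Independence would give

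$$
\Pr(|H|>t,\ |H'|>t)=O(1/\log^2t).
$$

Now regard $H$ and $H'$ as polynomials in $n_a$. Choose a compact box $D$ of values of the other noises, with nonempty interior, on which neither leading coefficient vanishes. There is a constant $C$ such that on $D$, for $t\ge1$, the inequality $|n_a|>Ct$ forces both $|H|>t$ and $|H'|>t$. The joint probability is therefore at least $\Pr(D)/\log(e+Ct)$, which rules out independence.

Stochastic dependence on a noise implies involvement of it. Both assumptions of [MS] thus hold, in either wording, for all polynomial regression functions simultaneously. The same argument shows that our assumptions can be met on every graph: use this noise, and put distinct powers $t^2,t^3,\dots$ on the edges leaving each vertex, so that 3(b) holds.

**The two wordings in Example 3.** Suppose that Assumption 1 holds and all moments of the noises are finite. Let the polynomial $H$ have degree $d\ge1$ in $n_a$, with leading coefficient $b$. Then $\mathbb E[H^2\mid n_a=t]$ is a polynomial in $t$ of degree $2d$, with leading coefficient $\mathbb E[b^2]>0$. It is not constant on $I_a$, so $H$ and $n_a$ are dependent. Conversely, an expression that does not involve $n_a$ is independent of it. The two wordings of Assumption 2 are therefore equivalent in these models.
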